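# The Length of Quantum Control at the Boundary: a logarithmic law for quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle on a compact connected quantum graph can be steered through the phases in its quasi-$\delta$ vertex conditions. We ask how long the curve of vertex conditions must be when its duration and speed are unrestricted. On every such graph, a transition of fixed fidelity between eigenstates $D$ levels apart needs length at least $\frac4\pi\log D-O((\log D)^{1/3})$. For $0<s<1/2$, the Sobolev norm of order $s$ has exponential growth rate at most $\frac12\tan\pi s$ per unit length. Both constants are attained on a loop with a repulsive $\delta$ coupling. On every non-resonant graph with a vertex of degree at least two, any two states spanned by $N$ consecutive levels can be joined, to arbitrary accuracy, with length $O(\log N)$. Non-resonance holds for generic couplings when the edge lengths are pairwise incommensurable.

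## 1 Introduction

A logarithmic law for the cost of controlling a quantum circuit through its vertex phases will be established. The lower bound holds on every circuit, the upper bound on every non-resonant one, and the leading constants agree on a loop with a repulsive vertex.

In quantum control at the boundary, a control is a curve of self-adjoint extensions of a fixed symmetric operator. Balmaseda [1] formulated this problem for the Laplacian on a metric graph with quasi-$\delta$-type vertex conditions. Its approximate controllability is the subject of [1, 2] and, for graph-like manifolds, of [3]. These works concern the existence of a control, and [1] leaves optimal control for later study.

A curve has a length, so one may ask: *how long must the curve of boundary conditions be in order to produce a given transition?* On a loop with boundary phase $\theta(t)$, the length is $\int|\dot\theta|\,dt$. This is the $L^1$ norm of the electromotive force, which is the control in the bilinear system used in [1].

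The $L^1$ cost has been studied for bilinear systems. Building on Chambrion et al. [4], Boscain et al. [5, Prop. 2.8] bound the cost of a non-resonant two-level transition by $5\pi/4$ divided by the modulus of its coupling. On a graph, the coupling between wave numbers $k$ and $k'$ is $O(1/|k-k'|)$. Adding such bounds along a chain therefore gives no better than a linear estimate in the number of levels crossed. In the other direction, Boussaïd, Caponigro and Chambrion [6] use commutator estimates to bound Sobolev norms exponentially in the $L^1$ norm of the control. For a Lipschitz external potential, the cost of reaching level $n$ really is at least linear in $n$ (Example 5.12).

Boundary control is exponentially cheaper. On a non-resonant circuit, every superposition of $N$ consecutive levels can be prepared from any other with length $O(\log N)$, independently of the accuracy (Theorem 5.4). On a loop with a repulsive $\delta$ coupling, the least length taking the $m$-th eigenstate to the $n$-th, at any fixed fidelity in $(0,1)$, is
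$$\frac4\pi\log|m-n|+O\big((\log|m-n|)^{1/3}\big).$$
On the same loop, the largest exponential growth rate of the Sobolev norm of order $s\in(0,1/2)$ is exactly $\frac12\tan\pi s$ (Theorem 5.8). No circuit improves on either constant, whatever its topology, lengths and couplings (Theorem 4.1). To our knowledge these results are new.

Several ingredients come from elsewhere. Averaging over phases produced by the drift is the convexification method of [4, 5]. Lemma 4.2 is the argument of Helson and Szegő [7], and the diagonalization of the finite Hilbert transform goes back to Koppelman and Pincus [8]. Suppressing couplings by repeated reflections is dynamical decoupling [9].

The closest logarithmic law that we know concerns ordered search. The algorithms of Farhi et al. [10] alternate a sign function with phases diagonal in momentum. Høyer, Neerbek and Shi [11] derived a lower bound of $\frac1\pi\log n-O(1)$ queries from the Hilbert matrix, and Carolan and Childs [12] matched its leading term. Our transport of a wide packet along a logarithmic scale is in the spirit of those works, and we claim no originality for that mechanism.

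Section 2 fixes the setting and defines length. Section 3 collects the facts needed about eigenfunctions. Section 4 proves the bounds valid on all circuits, and Section 5 constructs short controls. None of the controllability theorems cited above is used.

## 2 Preliminaries

### 2.1 Quantum circuits

Let $G$ be a compact connected metric graph of total length $|G|$. Loops and multiple edges are allowed. A vertex is *inner* if its degree is at least two, and we assume that there is one. Then every edge meets an inner vertex, and the inner vertices span a connected subgraph.

Each edge has two *ends*. Let $E_v$ be the set of ends at $v$, and let $\mathscr V=\bigoplus_v\mathbb C^{E_v}$. For an end $\alpha$, we write $\psi_\alpha(x)$ for the value of $\psi$ at distance $x$ along the edge. Put $\underline\psi=(\psi_\alpha(0))_\alpha$ and $\underline\psi'=(\psi'_\alpha(0))_\alpha$. Inner products are antilinear in the first argument.

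A *circuit* is such a graph with fixed real couplings $\gamma_v$. Given real phases $\chi=(\chi_\alpha)$, the quasi-$\delta$-type conditions require that, for some numbers $\psi(v)$,
$$\psi_\alpha(0)=e^{i\chi_\alpha}\psi(v)\quad(\alpha\in E_v),\qquad \sum_{\alpha\in E_v}e^{-i\chi_\alpha}\psi_\alpha'(0)=\gamma_v\psi(v).$$
These are the conditions of [1], with $\gamma_v=\deg v\,\tan(\delta/2)$ and the opposite sign for $\chi$. Let $P_\chi$ be the orthogonal projector in $\mathscr V$ onto the span of the vectors $(e^{i\chi_\alpha})_{\alpha\in E_v}$, and let $\Lambda=\bigoplus_v(\gamma_v/\deg v)I$. The conditions become
$$(I-P_\chi)\underline\psi=0,\qquad P_\chi\underline\psi'=\Lambda\underline\psi. \tag{2.1}$$
Let $H_\chi=-\Delta+c_0$ on this domain. The constant $c_0$, which only affects a global phase, is chosen so that $H_\chi\ge1$ for all $\chi$.

Interpolate $\chi$ affinely on each edge. As in [1], conjugation by $e^{i\chi(x)}$ turns $H_\chi$ into a magnetic Laplacian with form
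$$\|\varphi'+i\chi'\varphi\|^2+\sum_v\gamma_v|\varphi(v)|^2+c_0\|\varphi\|^2. \tag{2.2}$$
The form domain consists of the continuous $H^1$ functions and does not depend on $\chi$. This is a holomorphic family of type (B) [13, Ch. VII].

A *control* is a continuous, piecewise smooth curve $t\in[0,T]\mapsto\chi(t)$. By Kisyński's theorem [14], a smooth family of closed, uniformly semibounded forms with a common domain generates a unitary propagator, and data in the operator domain give strong solutions. Thus $i\dot\psi=H_{\chi(t)}\psi$ has a propagator $U_\chi$ from $0$ to $T$.

Positive constants $C,c$ depend only on the circuit, unless otherwise indicated.

### 2.2 Length notions

**Definition 2.1.** The *length* of a control is
$$L(\chi)=2\int_0^T\Big\|\frac{d}{dt}P_{\chi(t)}\Big\|\,dt .$$
The control is *closed* if $P_{\chi(0)}=P_{\chi(T)}=P_0$. For unit vectors and $0<\varepsilon<1$, set
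$$d_\varepsilon(\psi_0,\psi_1)=\inf\{L(\chi):\chi\text{ closed},\ |\langle\psi_1,U_\chi\psi_0\rangle|\ge1-\varepsilon\},\qquad d=\sup_\varepsilon d_\varepsilon .$$

Thus $L$ is the operator-norm length of the curve of unitaries $2P_\chi-I$. One has $\dot P=i[\operatorname{diag}\dot\chi,P]$, so $\|\dot P\|$ is the maximum over $v$ of the standard deviation of $(\dot\chi_\alpha)_{\alpha\in E_v}$. By unitarity, $d$ satisfies the triangle inequality and is lower semicontinuous.

We say that a unitary *costs at most $L$*, between given initial and final phases, if it is a strong limit of operators $e^{i\vartheta_j}U_{\chi_j}$ with those endpoints and $\limsup L(\chi_j)\le L$. Costs add under composition.

**Lemma 2.2.** *Between two phases, the identity costs at most the length of the segment joining them.*

*Proof.* For $\varphi$ smooth and supported away from the vertices, every solution satisfies $|\frac d{dt}\langle\varphi,\psi\rangle|\le\|(-\Delta+c_0)\varphi\|\|\psi\|$. Traverse the segment in a time tending to zero. The propagators tend weakly to $I$, and hence strongly. ∎

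We call this operation a *jump*.

*Example: Simple Loop.* For one loop $[0,1]$ with phases $0$ and $\theta$ at its ends, the conditions are
$$\psi(1)=e^{i\theta}\psi(0),\qquad\psi'(0)-e^{-i\theta}\psi'(1)=\gamma\psi(0),$$
and $L=\int|\dot\theta|\,dt$. Loops of other lengths reduce to this one by scaling. △

## 3 Eigenfunctions and vertex conditions

Fix $\chi$ and write $P=P_\chi$. Let $(\phi_n)_{n\ge1}$ be an orthonormal eigenbasis of $H_\chi$, with nondecreasing eigenvalues $\lambda_n=k_n^2$. Define
$$a_n=\underline\phi_n\in\operatorname{ran}P,\qquad b_n=k_n^{-1}(I-P)\underline\phi_n'\in\ker P,\qquad z_n=a_n+b_n .$$

**Lemma 3.1.** *The following hold uniformly in $\chi$.*

*(i) $|k_n-\pi n/|G||\le C$.*

*(ii) $|z_n|\le C$, and $(\phi_n)_\alpha(x)=a_{n,\alpha}\cos k_nx+b_{n,\alpha}\sin k_nx+O(1/k_n)$ along each edge.*

*(iii) For every interval $J\subset[0,\infty)$ of length $h\ge1$ and every unit vector $\xi\in\mathscr V$,*
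$$\Big(\sum_{k_n\in J}|\langle z_n,\xi\rangle|^2\Big)^{1/2}=\sqrt{2h/\pi}+O(\log(2+h)).$$

*Proof.* The Dirichlet form is the restriction of the form of $H_\chi$ to a subspace of fixed finite codimension, so min–max gives (i). Solving the equation on each edge gives $|\underline\phi_n|+|\underline\phi_n'|/k_n\le C$. Since $P\underline\phi_n'=\Lambda a_n$ is bounded, (ii) follows.

For (iii), let $\ell$ be half the shortest edge length. Take a real even Schwartz function $\varrho$ of integral one whose Fourier transform is supported in $(-\ell,\ell)$. Put $g=1_J*\varrho$, and define real functions $f_1,f_2$ by
$$f_1(x)+if_2(x)=\frac2\pi\int g(k)e^{ikx}dk .$$
They vanish for $|x|\ge\ell$ and are bounded by $C\min(h,1/|x|)$. Fourier inversion gives
$$\int_0^\infty f_1\cos kx\,dx=g(k)+g(-k),\qquad\int_0^\infty f_2\sin kx\,dx=g(k)-g(-k).$$
The difference $g-1_J$ decays rapidly away from the endpoints of $J$, uniformly in $J$. By Plancherel's theorem, $\int_0^\infty f_j^2=2h/\pi+O(1)$ for $j=1,2$.

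Define $\Psi_\alpha=(P\xi)_\alpha f_1+((I-P)\xi)_\alpha f_2$ near each end, and $\Psi=0$ elsewhere. Then $\|\Psi\|^2=2h/\pi+O(1)$, and by (ii),
$$\langle\phi_n,\Psi\rangle=g(k_n)\langle z_n,\xi\rangle+O\big(k_n^{-1}\log(2+h)\big).$$
By (i), this sequence differs from $1_J(k_n)\langle z_n,\xi\rangle$ by $O(\log(2+h))$ in $\ell^2$. Parseval's identity proves (iii). ∎

Along a smooth curve of phases, put
$$\Omega_{nm}=k_m\langle a_n,\dot Pb_m\rangle+k_n\langle b_n,\dot Pa_m\rangle .$$

**Lemma 3.2.** *Let $F$ be holomorphic on a neighbourhood of $[1,\infty)$ containing a sector at infinity around it, with $F(\lambda)=O(|\lambda|^{-s})$ there for some $s>0$. Then $F(H_{\chi(t)})$ is continuously differentiable in norm, and its derivative $\dot F$ satisfies*
$$\langle\phi_n,\dot F\phi_m\rangle=-\frac{F(\lambda_n)-F(\lambda_m)}{\lambda_n-\lambda_m}\,\Omega_{nm}. \tag{3.1}$$
*The quotient means $F'(\lambda_n)$ when $\lambda_n=\lambda_m$. If $\lambda_m$ is simple, its eigenvector can be chosen differentiable, with $\dot\lambda_m=-\Omega_{mm}$ and $\langle\phi_n,\dot\phi_m\rangle=\Omega_{nm}/(\lambda_n-\lambda_m)$ for $n\ne m$.*

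*Proof.* By (2.2), the resolvent $R=(H_{\chi(t)}-\lambda)^{-1}$ is smooth in $t$. Its derivative is $O(1/|\lambda|)$ on non-real rays, because the derivative of (2.2) is form-bounded.

The function $\psi=R\phi_m$, with $\phi_m$ held fixed, is differentiable in $H^2$ on each edge. Its derivative $f$ solves $(-\Delta+c_0-\lambda)f=0$, and differentiating (2.1) gives
$$(I-P)\underline f=\dot P\underline\psi,\qquad P\underline f'=\Lambda\underline f-\dot P\underline\psi' .$$
Green's formula and $P\dot PP=0$ yield
$$(\lambda_n-\lambda)\langle\phi_n,f\rangle=\langle\underline\phi_n',\underline f\rangle-\langle\underline\phi_n,\underline f'\rangle=\frac{\Omega_{nm}}{\lambda_m-\lambda}.$$
All the assertions follow by Cauchy's formula. ∎

## 4 Time evolution along a curve of given length

For $0<s<1/2$, we measure the growth of Sobolev norms by
$$\mathcal N_s(L)=\sup_{L(\chi)\le L}\big\|H_{\chi(T)}^{s/2}\,U_\chi\,H_{\chi(0)}^{-s/2}\big\| .$$

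**Theorem 4.1.** *On every circuit the following hold.*

*(i) For $0<s<1/2$ and $L\ge0$,*
$$\mathcal N_s(L)\le C_s(1+L)^{5s}e^{\frac L2\tan\pi s}.$$

*(ii) If $\phi_m,\phi_n$ are eigenstates of $H_0$ and $D=|m-n|\ge3$, then for $0<\varepsilon<1$,*
$$d_\varepsilon(\phi_m,\phi_n)\ge\frac4\pi\log D-C_\varepsilon(\log D)^{1/3}.$$

Both parts come from one weighted estimate, which we prove first. Fix $r\ge1$ and one of the following choices:

- (a) $\mu(k)=-1/k$, with $0<s<1/2$.
- (b) $\mu(k)=\dfrac{k^2-p_0^2}{k(p_1^2-k^2)}$, with $0<p_0<p_1$ and $0<s\le1/20$.

In both cases $\mu$ is odd, vanishes at infinity, and has simple real poles with negative residues. It therefore maps the upper half-plane into itself. For real $k,q$, set
$$w(k)=|\mu(k+ir)|^s,\qquad K(k,q)=\frac{1}{2(k-q)}\Big(\frac{w(k)}{w(q)}-\frac{w(q)}{w(k)}\Big).$$
The weight $w$ is even, and $K$ is smooth, real and symmetric.

**Lemma 4.2.** *The integral operator $K$ on $L^2(\mathbb R)$ has norm at most $\pi\tan\pi s$.*

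*Proof.* Let $f\in C_c^\infty$, and split $f/w=g_++g_-$ into its components in the Hardy spaces of the upper and lower half-planes. Principal value convolution with $1/k$ acts on $g_\pm$ as $\mp i\pi$. Put
$$S=\int w^2(|g_+|^2+|g_-|^2),\qquad\zeta=2\int w^2\,\overline{g_-}\,g_+ .$$
Then $\|f\|^2=\operatorname{Re}(S+\zeta)$ and $\langle f,Kf\rangle=\pi\operatorname{Im}(S+\zeta)$.

The function $\Phi(k)=(-i\mu(k+ir))^{2s}$ is bounded and holomorphic in the upper half-plane, so $\int\Phi\,\overline{g_-}g_+=0$. On the real line, $|\Phi|=w^2$ and $|\arg\Phi|\le\pi s$. Hence
$$|w^2-\cos(\pi s)\Phi|\le\sin(\pi s)\,w^2 ,$$
and so $|\zeta|\le S\sin\pi s$. This gives $|\arg(S+\zeta)|\le\pi s$, which is the claim. ∎

**Proposition 4.3.** *Along any solution, $\|w(H_{\chi(t)}^{1/2})\psi(t)\|$ increases or decreases between $0$ and $T$ by a factor of at most*
$$\exp\big[(\tfrac12\tan\pi s+Cr^{-1/5})L(\chi)\big].$$
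*In case (a), $C$ may depend on $s$. In case (b), it depends only on the circuit.*

*Proof.* Define $F$ by $F(k^2)=w(k)^2$. It is the $s$-th power of a rational function that is positive on $[0,\infty)$ and asymptotic to $1/\lambda$, so Lemma 3.2 applies. For strong solutions, $\frac d{dt}\langle\psi,F\psi\rangle=\langle\psi,\dot F\psi\rangle$. By Grönwall's lemma and density, it suffices to prove
$$|\langle\psi,\dot F\psi\rangle|\le2\|\dot P\|(\tan\pi s+Cr^{-1/5})\langle\psi,F\psi\rangle \tag{4.1}$$
for finite sums $\psi=\sum c_n\phi_n$. With $x_n=w(k_n)c_n$, formula (3.1) becomes
$$\langle\psi,\dot F\psi\rangle=-2\operatorname{Re}\sum_{n,m}\mathcal K(k_n,k_m)\langle x_na_n,\dot P\,x_mb_m\rangle, \tag{4.2}$$
where $\mathcal K(k,q)=K(k,q)-K(k,-q)$. Since $K$ maps odd functions to even ones, $\mathcal K$ has norm at most $\pi\tan\pi s$ on $L^2(0,\infty)$.

Divide $[0,\infty)$ into intervals $J$ of length $h=\sqrt r$. Define step functions by
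$$\mathbf a=\frac1h\sum_{k_n\in J}x_na_n,\qquad\mathbf b=\frac1h\sum_{k_n\in J}x_nb_n,\qquad\mathbf x=\frac1h\sum_{k_n\in J}|x_n|\qquad\text{on }J.$$
The vectors $\mathbf a(k)$ and $\mathbf b(k)$ are orthogonal. Lemma 3.1 therefore gives
$$\|\mathbf a\|^2+\|\mathbf b\|^2\le\frac2\pi(1+Cr^{-1/5})\|x\|^2,\qquad\|\mathbf x\|\le C\|x\|.$$
Replace each $\mathcal K(k_n,k_m)$ in (4.2) by its mean over the corresponding square $J\times J'$. The resulting expression is bounded by
$$2\pi\tan(\pi s)\|\dot P\|\|\mathbf a\|\|\mathbf b\|\le2\|\dot P\|\tan(\pi s)(1+Cr^{-1/5})\|x\|^2 .$$

It remains to bound the error of this replacement. We have $u=\log w=s\sum_p\pm\log|k-p+ir|$, summed over one real point in case (a) and five in case (b). Put $\nu=s$ or $\nu=5s$ respectively, and $\sigma(k)=\sum_p|k-p+ir|^{-1}$. Then
$$|u'|\le\sigma\le5/r,\qquad|u''|\le C/r^2,\qquad e^{|u(k)-u(q)|}\le(1+|k-q|/r)^\nu .$$
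Differentiate $K=\sinh(u(k)-u(q))/(k-q)$, using Taylor's formula when $|k-q|\le r$. This gives $|\nabla K|\le C\mathcal M$, where
$$\mathcal M(k,q)=\frac{(1+|k-q|/r)^\nu}{r+|k-q|}\Big(\sigma(k)+\sigma(q)+\frac1{r+|k-q|}\Big).$$
Since $\nu<1/2$ and $\|\sigma\|_2^2\le C/r$, the first two terms have Hilbert–Schmidt norm at most $C/r$. The third is a convolution kernel of integral at most $C/r$. In case (b) these constants are uniform, because $\nu\le1/4$.

The kernel $\mathcal M$ varies by a bounded factor on squares of side $h$. The error is therefore at most
$$Ch\|\dot P\|\iint\big(\mathcal M(k,q)+\mathcal M(k,-q)\big)\mathbf x(k)\mathbf x(q)\,dk\,dq\le C\frac hr\|\dot P\|\|x\|^2 .$$
This proves (4.1). ∎

*Proof of Theorem 4.1.* In case (a), $w(H^{1/2})=(H+r^2)^{-s/2}$. Apply Proposition 4.3 backwards in time and take adjoints. Since $H\le H+r^2\le2r^2H$, the choice $r=(1+L)^5$ gives (i).

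For (ii) we may assume that $D$ is large. Use case (b) with $\{p_0,p_1\}=\{k_m,k_n\}$, so that $p_1-p_0\ge cD$. For $r\le p_1-p_0$,
$$|\mu(p_0+ir)|\le\frac{2r}{p_1(p_1-p_0)},\qquad|\mu(p_1+ir)|\ge\frac{p_1-p_0}{3rp_1}.$$
For a closed control of length $L$, Proposition 4.3 then gives
$$|\langle\phi_n,U_\chi\phi_m\rangle|\le(Cr^2/D^2)^s\exp\big[(\tfrac12\tan\pi s+Cr^{-1/5})L\big].$$
Take $r=(\log D)^5$ and $s=\frac1{20}(\log D)^{-1/3}$, and use $\tan\pi s\le\pi s+Cs^3$. If $L\le\frac4\pi\log D-y(\log D)^{1/3}$ with $y\ge0$, the right-hand side is at most $Ce^{-\pi y/40}$. This is less than $1-\varepsilon$ once $y$ is large. ∎

## 5 Boundary driven dynamics along short curves

### 5.1 Non-resonant circuits

**Definition 5.1.** A phase $\chi$ is *non-resonant* if the gaps $\lambda_{n+1}-\lambda_n$ of $H_\chi$ are linearly independent over $\mathbb Q$. A circuit is *non-resonant* if $H_0$ has simple spectrum and $0$ lies in the closure of the set of non-resonant phases.

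The condition on the gaps is the spectral hypothesis of [4].

**Proposition 5.2.** *If the edge lengths are pairwise incommensurable, the circuit is non-resonant for a residual set of couplings $(\gamma_v)$.*

*Proof.* Fix $\chi$ and disregard $c_0$. An eigenfunction vanishing at all vertices is a multiple of $\sin kx$ on each edge, with $k\ell_e\in\pi\mathbb N$ on its support. It thus lives on a single edge. By (2.1), that edge is a loop whose two phases differ by an element of $\pi\mathbb Z$. For each eigenvalue, such eigenfunctions form a space of dimension at most one.

Any open set of couplings contains a smaller one on which $\lambda_1,\dots,\lambda_N$ have constant multiplicities. There, first-order perturbation theory makes each form $|\psi(v)|^2$ a multiple of $\|\psi\|^2$ on each of these eigenspaces. The form has rank at most one, so it vanishes on any multiple eigenspace, contrary to the previous paragraph. Hence $\lambda_1,\dots,\lambda_N$ are simple on an open dense set.

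Now suppose that no loop has phase difference in $\pi\mathbb Z$. Assume that a nontrivial relation $\sum_{n\le N}q_n\lambda_n=0$ holds on an open set where these eigenvalues are simple. At a point of that set, choose $n$ and $v$ with $q_n\phi_n(v)\ne0$, and replace $\gamma_v$ by $\gamma_v+t$. For small $t$, each of the $N$ eigenvalues is either constant or solves
$$t=-1/m(\lambda),\qquad m(\lambda)=\sum_j\frac{|\phi_j(v)|^2}{\lambda_j-\lambda}.$$
Write $-1/m=\tan\Theta$, where $\Theta$ is real analytic on $\mathbb R$, $\Theta'>0$ and $\Theta(-\infty)=-\pi/2$. The branch through the $j$-th pole of $m$ is $\Theta^{-1}((j-1)\pi+\vartheta)$, with $\vartheta=\arctan t$.

A nontrivial finite combination of these branches is thus constant for small $\vartheta$. Continue it analytically to negative $\vartheta$. The lowest branch that occurs tends to $-\infty$ while the others stay bounded, a contradiction.

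Each integer relation therefore holds only on a nowhere dense set. Apply Baire's theorem to simplicity at $\chi=0$ and to independence along a sequence of such phases $\chi\to0$. ∎

**Lemma 5.3.** *Suppose that $H_\chi$ has simple spectrum and that $\chi$ is a limit of non-resonant phases. Then every unitary diagonal in the eigenbasis of $H_\chi$ has cost zero, from $\chi$ to $\chi$.*

*Proof.* Jump to a nearby non-resonant $\chi'$, wait, and jump back. By Kronecker's theorem, waiting approximates arbitrary phases on any finite set of eigenvectors of $H_{\chi'}$, up to a common phase. The corresponding eigenprojections converge to those of $H_\chi$ as $\chi'\to\chi$. ∎

### 5.2 The state preparation problem

In this subsection the circuit is non-resonant and $(\phi_n)$ is a real eigenbasis of $H_0$. States are identified with their coefficient sequences.

**Theorem 5.4.** *On a non-resonant circuit, any two unit vectors $\psi_0,\psi_1$ in the span of $N\ge2$ consecutive eigenstates satisfy*
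$$d(\psi_0,\psi_1)\le C\log N .$$
*The constant does not depend on the position of these levels in the spectrum.*

The proof merges neighbouring groups of levels along a binary tree, performing all mergers of one generation at once. Three lemmas are needed.

For the curve that varies only $\chi_\alpha$, at unit speed, we have $\Omega_{nm}=i\omega^\alpha_{nm}$ at $\chi=0$, where
$$\omega^\alpha_{nm}=k_nb_{n,\alpha}a_{m,\alpha}-k_ma_{n,\alpha}b_{m,\alpha}.$$
Put $X^\alpha_{nm}=\omega^\alpha_{nm}/(\lambda_n-\lambda_m)$ and $X_{nn}^\alpha=0$. This matrix is real and symmetric. For a finite set $I$ of indices, let $\mathcal C_\alpha(I)$ be the convex hull of the matrices
$$(x_ny_m-y_nx_m)X^\alpha_{nm},$$
where $x,y$ are real, supported in $I$ and bounded by one. Set $\mathcal C(I)=\sum_\alpha\mathcal C_\alpha(I)$.

**Lemma 5.5.** *(i) If $A\in\mathcal C(I)$, $t\ge0$ and $\psi$ is a finitely supported unit vector, then $d(\psi,e^{tA}\psi)\le Ct$.*

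*(ii) For finitely many disjoint sets $I_j$, one has $\sum_j\mathcal C(I_j)\subset\mathcal C(\bigcup_jI_j)$.*

*Proof.* Enlarge $I$ to contain the support of $\psi$. Let $\mathcal G$ be the set of skew-Hermitian matrices $A$ on $\mathbb C^I$ such that $d(\varphi,e^{tA}\varphi)\le2t$ for all unit $\varphi\in\mathbb C^I$ and all $t\ge0$. This set is closed. It is convex by the Lie product formula, and invariant under diagonal unitary conjugations by Lemma 5.3.

Let $H(\eta)$ be the Hamiltonian with $\chi_\alpha=\eta$ and all other phases zero. For $\tau>0$, the unitary $Y(\eta)=e^{i\tau H_0}e^{-i\tau H(\eta)}$ costs at most $2|\eta|$. It is strongly continuous in $\eta$, and
$$e^{-i\tau H(\eta)}\phi_m=e^{-i\tau\lambda_m(\eta)}\phi_m(\eta)-e^{-i\tau H(\eta)}(\phi_m(\eta)-\phi_m).$$
By Lemma 3.2, $Y(\eta)\phi_m$ is differentiable at $0$, and its derivative has coefficients
$$(A_\tau)_{nm}=i\big(e^{i\tau(\lambda_n-\lambda_m)}-1\big)X^\alpha_{nm}.$$

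Let $Z$ equal $1$ on $\mathbb C^I$ and $-1$ on its orthogonal complement, and compress $A_\tau$ to $\mathbb C^I$. On $\mathbb C^I$,
$$ZY(\eta/2)ZY(\eta/2)=1+\eta A_\tau+o(\eta).$$
The left-hand side is unitary and costs at most $2|\eta|$. Taking its $j$-th power with $\eta=\pm t/j$ and letting $j\to\infty$ shows that $\pm A_\tau\in\mathcal G$. Averaging over long intervals of $\tau$ gives $\pm iX^\alpha\in\mathcal G$.

Any vector $\zeta$ with $|\zeta_n|\le1$ is the mean of a vector of independent unimodular random variables. Averaging the corresponding conjugations puts $-i\zeta_n\bar\zeta_mX^\alpha_{nm}$ and $i\bar\zeta_n\zeta_mX^\alpha_{nm}$ in $\mathcal G$. For $\zeta=(y+ix)/\sqrt2$, their mean is $\frac12(x_ny_m-y_nx_m)X_{nm}^\alpha$. Convexity now gives (i).

For (ii), it suffices to treat one $\alpha$ and one generating pair $x^{(j)},y^{(j)}$ on each $I_j$. Take $x=\sum\epsilon_jx^{(j)}$ and $y=\sum\epsilon_jy^{(j)}$, and average over independent signs $\epsilon_j$. ∎

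A *move on $I$* is the time-one flow of $\dot\psi=A(t)\psi$, where $A(t)\in C\,\mathcal C(I)$ is continuous and $C$ is a sufficiently large constant of the circuit. By Lemma 5.5 and piecewise constant approximation, a move displaces a finitely supported unit vector by a bounded distance $d$. The inverse of a move is a move, and moves on disjoint sets combine into a single move.

Given an integer $M_0$, call an interval $I$ of $M$ consecutive indices a *block* if $M_0\le M\le(\min I)/M_0$. On a block put $k=k_{\min I}$ and
$$W_{nm}=k^{-2}\sum_\alpha(\omega^\alpha_{nm})^2 ,$$
so that $0\le W_{nm}\le C$. For real $x,y$ supported in $I$ and bounded by one,
$$M^{-1}W_{nm}(x_ny_m-y_nx_m)\in C\,\mathcal C(I). \tag{5.1}$$
Indeed, $W_{nm}/M=\sum_\alpha X^\alpha_{nm}S^\alpha_{nm}$, where
$$S^\alpha_{nm}=\frac{\lambda_n-\lambda_m}{kM}\cdot\frac{\omega^\alpha_{nm}}k .$$
This matrix is symmetric. Since $|\lambda_n-k^2|\le CkM$, it is a sum of four products $f_ng_m$ with bounded factors. These factors can be absorbed into $x$ and $y$.

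**Lemma 5.6.** *If $M_0$ is large enough, the following hold for every block $I$ and every subinterval $I'$ with $|I'|\ge M/4$.*

*(i) $M^{-1}\sum_{m\in I'}W_{nm}\ge c$ for all $n\in I$.*

*(ii) For $f\in\mathbb R^{I'}$, put $(\mathcal Lf)_n=M^{-1}\sum_{m\in I'}W_{nm}(f_n-f_m)$. Then $\max f-\min f\le C\|\mathcal Lf\|_\infty$.*

*Proof.* It suffices to exclude a sequence of counterexamples with $M\to\infty$ and $M/\min I\to0$. Along such a sequence, $W_{nm}=\mathcal W(z_n,z_m)+o(1)$ uniformly, where
$$\mathcal W(z,z')=\sum_\alpha(b_\alpha a'_\alpha-a_\alpha b'_\alpha)^2,\qquad a=P_0z,\quad b=(I-P_0)z .$$
By Lemma 3.1(i) and (iii), the mean of $z_mz_m^{\mathsf T}$ over $I'$ tends to $2/|G|$ times the identity.

Let $\mathcal Z$ be the compact set of limit points of $(z_n)$. By Lemma 3.1(ii), the mass of $\phi_n$ on an edge $e$ is $\frac12\ell_e(a_{n,\alpha}^2+b_{n,\alpha}^2)+o(1)$, for either end $\alpha$ of $e$. For $z\in\mathcal Z$, the quantity $a_\alpha^2+b_\alpha^2$ therefore agrees at the two ends of each edge, and $z$ is nonzero at some inner vertex. It follows that the nonnegative quadratic form $\mathcal W(z,\cdot)$ is not zero. Its trace is bounded below on $\mathcal Z$, which proves (i).

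For (ii), suppose that $\min f=0$, $\max f=1$ and $\|\mathcal Lf\|_\infty\to0$. Then $M^{-2}\sum W_{nm}(f_n-f_m)^2\to0$. Let $\Sigma\subset\mathcal Z\times[0,1]$ be the support of a weak limit of the empirical measures of $(z_n,f_n)_{n\in I'}$. For any two points $(z,t),(z',t')$ of $\Sigma$,
$$\mathcal W(z,z')(t-t')^2=0 .$$

If $t$ has a single value $t_0$ on $\Sigma$, then
$$(f_n-t_0)M^{-1}\sum_mW_{nm}=(\mathcal Lf)_n+M^{-1}\sum_mW_{nm}(f_m-t_0)\to0$$
uniformly. By (i), this contradicts $\max f-\min f=1$. Otherwise, a threshold in $t$ divides $\Sigma$ into two nonempty parts. Their projections $\mathcal Z_1,\mathcal Z_2$ together span $\mathscr V$, and $\mathcal W=0$ on $\mathcal Z_1\times\mathcal Z_2$.

Suppose that both classes contain vectors that are nonzero at an inner vertex $v$. Recall that $a_\alpha$ is constant on $E_v$. By spanning, some vector, say $z\in\mathcal Z_1$, has $a\ne0$ at $v$. Every $z'\in\mathcal Z_2$ then equals $(a'/a)z$ at $v$. One of these is nonzero, so the same argument makes every vector of $\mathcal Z_1$ proportional to $z$ at $v$. This contradicts spanning, since $\deg v\ge2$.

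Thus exactly one class is nonzero at each inner vertex. For each edge, some vector has $a_\alpha^2+b_\alpha^2>0$ at one end and hence at both, so adjacent inner vertices carry the same class. By connectedness, the other class vanishes at all inner vertices. This is impossible for elements of $\mathcal Z$. ∎

Fix such an $M_0\ge2$.

**Lemma 5.7.** *Let a block $I$ be divided into two intervals $I_1,I_2$, each with at least $M/4$ elements. A nonnegative vector on $I$ that is constant on each part can be taken, by a bounded number of moves on $I$, to a nonnegative multiple of any one of $1_I$, $1_{I_1}$, $1_{I_2}$.*

*Proof.* After scaling, the vector $r$ equals $1$ on one part $I'$ and lies in $[0,1]$ on the other part $I''$. We use the generators (5.1).

First we empty $I''$. Take $x$ supported in $I'$ and $y$ supported in $I''$, with
$$x_m=\frac1{r_m(t)},\qquad y_n=\frac{r_n(0)}{M^{-1}\sum_{m\in I'}W_{nm}} .$$
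The vector $y$ is bounded by Lemma 5.6(i). The equations become
$$r_n(t)=(1-t)r_n(0)\quad(n\in I''),\qquad r_m\dot r_m=M^{-1}\sum_{n\in I''}W_{mn}y_nr_n(t)\quad(m\in I').$$
Hence $1\le r_m(t)\le C$ on $I'$, and this is a move.

Next we flatten the result on $I'$. Interpolate linearly between the numbers $r_n^2$ and their mean. Then $g_n=r_n\dot r_n$ is constant in time, bounded, and of sum zero. The symmetric operator $\mathcal L$ has only constants in its kernel, so Lemma 5.6(ii) gives a bounded solution of $\mathcal Lf=g$. The choice $x_n=f_n/r_n(t)$, $y_n=1/r_n(t)$ on $I'$ realizes this path as a move.

We have reached a multiple of $1_{I'}$. The same construction takes $1_I$ to a multiple of either $1_{I_1}$ or $1_{I_2}$, and moves can be reversed. ∎

*Proof of Theorem 5.4.* By Lemma 5.3, we may assume that the coefficients are real.

Consider first a block of size $M_0$. Applied to indicator functions, Lemma 5.6(ii) shows that the pairs with $W_{nm}\ge c$ form a connected graph. By (5.1), plane rotations in these pairs are moves. Rotations along a spanning tree concentrate any real vector on the root, with nonnegative coefficient. A bounded number of moves therefore joins any two real vectors of equal norm on this block.

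On a block of size $2^JM_0$, make the vector constant and nonnegative on each of the $2^J$ smallest pieces simultaneously. Then apply Lemma 5.7 to all sibling pairs, one generation at a time. Every real vector on the block becomes constant after $C(J+1)$ moves.

If the first of the $N$ levels has index at least $2M_0^2N$, they all lie in one such block with $J\le C\log N$, and the theorem follows.

Otherwise all the indices are at most $CN$. Put $n_0=4M_0^2$. For each $n<n_0$, there are $\alpha$ and $m\ge n_0$ with $X^\alpha_{nm}\ne0$. To see this, note that $(a_{n,\alpha},b_{n,\alpha})\ne0$ at some end of an inner vertex, since otherwise $\phi_n=0$. If $\omega^\alpha_{nm}$ vanished for all large $m$, then either $b_{m,\alpha}\to0$ or $a_{m,\alpha}\to0$, contrary to Lemma 3.1(iii). Rotations in finitely many fixed pairs thus empty the levels below $n_0$ at bounded cost.

Cut each range $[2^jn_0,2^{j+1}n_0)$ into $4M_0$ blocks of size $2^jM_0$. The support lies in the first $O(\log N)$ of these blocks, and the union of any two adjacent ones satisfies the hypothesis of Lemma 5.7. Make the vector constant on each block simultaneously. Then merge each block into its predecessor, starting from the top. After $O(\log N)$ moves, both $\psi_0$ and $\psi_1$ have become the constant unit vector on the first block. ∎

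### 5.3 Sharp constants on the simple loop

**Theorem 5.8.** *On the simple loop with $\gamma>0$, for $D=|m-n|\ge3$ and $0<\varepsilon<1$,*
$$\Big|d_\varepsilon(\phi_m,\phi_n)-\frac4\pi\log D\Big|\le C_\varepsilon(\log D)^{1/3}. \tag{5.2}$$
*For $0<s<1/2$ and $L\ge0$,*
$$c_s\,e^{\frac L2\tan\pi s}\le\mathcal N_s(L)\le C_s(1+L)^{5s}e^{\frac L2\tan\pi s}. \tag{5.3}$$

We first verify non-resonance, and then describe the effect of turning $\theta$ steadily in one direction.

**Lemma 5.9.** *For $\gamma>0$, every $H_\theta$ has simple spectrum, and all but countably many $\theta$ are non-resonant.*

*Proof.* A double eigenvalue $c_0+\kappa^2$ would make both $\sin\kappa x$ and $\cos\kappa x$ eigenfunctions, which forces $\gamma=0$.

Put $a=\gamma/2$. The eigenvalues are determined by the Kronig–Penney equation
$$\mathcal D(\kappa^2):=\cos\kappa+\frac a\kappa\sin\kappa=\cos\theta .$$
At a positive critical point $\rho=\kappa^2$ of $\mathcal D$, we have $(\rho+a)\sin\kappa=a\kappa\cos\kappa$. Consequently
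$$\mathcal D(\rho)^2=1+a^2\Big(\rho+\frac{a^2}{\rho+2a+a^2}\Big)^{-1}.$$
The right-hand side exceeds one and is strictly decreasing in $\rho>0$.

The function $\mathcal D$ is entire of order $1/2$. Its zeros are positive, being eigenvalues of $-\Delta$ at $\theta=\pi/2$, and they are simple by the last formula. By its Hadamard product, its real critical points $\rho_1<\rho_2<\cdots$ interlace the zeros. The critical values therefore alternate in sign and decrease strictly in modulus.

Let $\beta_n$ be the inverse of $\mathcal D$ on $(\rho_{n-1},\rho_n)$, with $\rho_0=-\infty$. Then $\lambda_n=c_0+\beta_n(\cos\theta)$. The functions $\beta_1,\dots,\beta_N$ are real analytic for real $|z|<|\mathcal D(\rho_N)|$. As $z\to\mathcal D(\rho_N)$, only $\beta_N$ has unbounded derivative. So no nontrivial linear combination of them is constant, and each nontrivial integer relation holds for only finitely many values of $\cos\theta$. ∎

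Thus Theorem 5.4 applies to this loop, and Lemma 5.3 applies at every $\theta$.

Let $e_j^\theta(x)=e^{i(2\pi j+\theta)x}$. Let $B$ be the bounded skew-adjoint operator on $\ell^2(\mathbb Z)$ with entries $B_{jj'}=1/(2\pi(j-j'))$ and zero diagonal. Write $B_N$ for its compression to $\{0,\dots,N-1\}$.

**Lemma 5.10.** *There are unit vectors $f_j\in\operatorname{span}(\phi_{2j},\phi_{2j+1})$ with the following property. For $x\in\mathbb C^N$, write $[x]_p=\sum_jx_jf_{p+j}$. For all positive integers $l,p,N$, there is a unitary $Y$ costing at most $L=2\pi l$, from $\theta=0$ to $\theta=L$, such that*
$$\big\|Y[x]_p-[e^{LB_N}x]_{p+l}\big\|\le CLp^{-1/6}\|x\| .$$

*Proof.* We may assume that $p$ is large. Let $\kappa_n$ enumerate the numbers $|2\pi j+\theta|$, $j\in\mathbb Z$, in nondecreasing order. The derivative of $\lambda_n$ with respect to the coupling is $|\phi_n(0)|^2\le C$, uniformly on $(0,\gamma]$. Hence $|\lambda_n-c_0-\kappa_n^2|\le C$. With $\kappa=2\pi j+\theta$, Green's formula gives, for the eigenfunctions of $H_\theta$,
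$$(\lambda_n-c_0-\kappa^2)\langle e_j^\theta,\phi_n\rangle=\gamma\phi_n(0).$$
It follows that $|\langle e_j^\theta,\phi_n\rangle|\le C/(\kappa|\kappa_n-\kappa|)$ whenever the denominator is large.

At $\theta=0$, summing the squares of this bound gives vectors $f_j$ as in the statement with $\|f_j-e_j^0\|\le C/j$.

Put $\eta=\pi/\lceil p^{1/6}\rceil$. Suppose that $\theta\ge0$, $\operatorname{dist}(\theta,\pi\mathbb Z)\ge\eta/2$ and $j\ge p$. The $\kappa_n$ are then $\eta$-separated, with at most two in any unit interval. The same summation puts $e_j^\theta$ within $C/(j\eta)$ of a single normalized eigenfunction. Summing the squared errors over $j$ shows that the projector $\Pi^\theta$ onto $e^\theta_p,\dots,e^\theta_{p+N-1}$ is within $C/(\eta\sqrt p)$ of a spectral projector of $H_\theta$. By Lemma 5.3, the reflection $2\Pi^\theta-I$ can be performed with this error at zero cost.

Increase $\theta$ from $0$ to $L$ by jumps, stopping at $\eta/2,3\eta/2,\dots,L-\eta/2$ to perform this reflection. Expand the state in the moving basis $e^\theta_{p+j}$, $j\in\mathbb Z$. A jump of size $t$ multiplies the associated Fourier series by $e^{-itx}$, so it acts on coefficients as $e^{-it/2}e^{tB}$. The reflection acts as a fixed matrix $Z$, equal to $1$ on $\{0,\dots,N-1\}$ and to $-1$ elsewhere.

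The number $L/\eta$ is even. Up to a global phase, the ideal evolution is therefore
$$\big(e^{\eta B/2}e^{\eta ZBZ}e^{\eta B/2}\big)^{L/(2\eta)}=e^{L(B+ZBZ)/2}+O(L\eta).$$
On $\mathbb C^N$, the operator $(B+ZBZ)/2$ equals $B_N$. The errors in the reflections total $O(L\eta^{-2}p^{-1/2})$. Finally, $e_j^L=e^0_{j+l}$, and replacing $e_j^0$ by $f_j$ at the two ends adds $O(p^{-1/2})$. ∎

*Proof of Theorem 5.8.* By Theorem 4.1, only the upper bound on $d_\varepsilon$ and the lower bound on $\mathcal N_s$ remain.

*Step 1: the continuum model.* Let $\mathsf B$ be principal value convolution with $1/(2\pi t)$ on $\mathbb R$, and put $(\mathsf Af)_j=\int_j^{j+1}f$. For $f\in H^1(\mathbb R)$,
$$\|f\|-\|f'\|\le\|\mathsf Af\|\le\|f\|,\qquad\|B\mathsf Af-\mathsf A\mathsf Bf\|\le C\|f'\|. \tag{5.4}$$
The first estimate is Poincaré's inequality. For the second, the symbols of $B$ and $\mathsf B$ on $|\xi|<\pi$ are $-\frac i2(\operatorname{sgn}\xi-\xi/\pi)$ and $-\frac i2\operatorname{sgn}\xi$. The part of $f$ with frequencies $|\xi|\ge\pi$ has norm at most $\|f'\|/\pi$.

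Set $y(t)=\log\frac t{N-t}$. The map $\mathsf Tg=\sqrt{y'}\,(g\circ y)$ is unitary from $L^2(\mathbb R)$ onto $L^2(0,N)$. It turns the compression of $\mathsf B$ to $(0,N)$ into convolution with $1/(4\pi\sinh(y/2))$. This operator, which we call $\mathsf S$, has Fourier multiplier $-\frac i2\tanh\pi\xi$. For $g\in C_c^\infty$, (5.4) gives
$$\|B_N\mathsf{AT}g-\mathsf{AT}\,\mathsf Sg\|\le C\|(\mathsf Tg)'\|. \tag{5.5}$$

*Step 2: transitions.* Time reversal and complex conjugation allow us to assume $m<n$. Bounded $D$ is covered by Theorem 5.4, so let $D$ be large. Put
$$Q=Q_0(\log D)^{1/3},\qquad N=\lfloor D/2\rfloor,\qquad p=\lfloor m/2\rfloor+\lceil e^Q\rceil,$$
where $Q_0$ will depend on $\varepsilon$. Let $L=2\pi l$ be the largest multiple of $2\pi$ with $\pi L/4\le\log N-2Q$. Fix a unit vector $g\in C_c^\infty(-1,1)$. For $0\le\tau\le L$, define
$$g^\tau(y)=Q^{-1/2}g\Big(\frac{y+\pi L/4-\pi\tau/2}{Q}\Big),\qquad x^\tau=\mathsf{AT}g^\tau .$$

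Since $|\tanh\pi\xi-\pi\xi|\le C|\xi|^3$, we have $\|\partial_\tau g^\tau-\mathsf Sg^\tau\|\le CQ^{-3}$. On the support of $\mathsf Tg^\tau$, both $t$ and $N-t$ are at least $e^Q/2$. Hence $\|(\mathsf Tg^\tau)'\|\le Ce^{-Q}$ and $\|x^\tau\|=1-O(e^{-Q})$. Duhamel's formula, (5.5) and Lemma 5.10 give
$$\big\|Y[x^0]_p-[x^L]_{p+l}\big\|\le CL\big(Q^{-3}+e^{-Q/6}\big)\le CQ_0^{-3}+o(1)\qquad(D\to\infty).$$

The state $[x^0]_p$ involves only levels within $Ce^{3Q}$ of $m$. Likewise, $[x^L]_{p+l}$ involves only levels within $Ce^{3Q}$ of $n$. After normalization, Theorem 5.4 joins $\phi_m$ to the first state, and the second state to $\phi_n$, with length at most $CQ$ each. For $Q_0$ large enough,
$$d_\varepsilon(\phi_m,\phi_n)\le L+CQ\le\frac4\pi\log D+C_\varepsilon(\log D)^{1/3}.$$
This proves (5.2).

*Step 3: Sobolev norms.* Fix $L=2\pi l$ and any $g\in C_c^\infty(\mathbb R)$. Let $N\to\infty$ with $p=\lceil\sqrt N\rceil$. By (5.5) and density, $\|(B_N\mathsf{AT}-\mathsf{AT}\,\mathsf S)f\|\to0$ for every $f\in L^2$. Duhamel's formula and Lemma 5.10 then give
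$$\big\|Y[\mathsf{AT}g]_p-[\mathsf{AT}e^{L\mathsf S}g]_{p+l}\big\|\to0 .$$

Put $F_N=\min\big(H_0^{1/2}/(2\pi N),1\big)^s$ and $\varrho(y)=t/N=(1+e^{-y})^{-1}$. By Lemma 3.1(i), $\|F_N[\mathsf{AT}f]_{p+l}\|\to\|\varrho^sf\|$, first for $f\in C_c^\infty$ and then for all $f\in L^2$. Similarly,
$$(2\pi N)^{-s}\|H_0^{s/2}[\mathsf{AT}g]_p\|\to\|\varrho^sg\|.$$
Up to phases, $Y$ is a strong limit of propagators of length at most $L+1$, and $F_N$ is bounded. Therefore
$$\|\varrho^se^{L\mathsf S}g\|\le\mathcal N_s(L+1)\|\varrho^sg\| .$$

Translate $g$ towards $-\infty$. Monotone convergence yields the same inequality with $e^{sy}$ in place of $\varrho^s$. As $s<1/2$, the operator $e^{sy}e^{L\mathsf S}e^{-sy}$ is the bounded Fourier multiplier
$$\exp\big(-\tfrac i2L\tanh\pi(\xi+is)\big),$$
whose value at $\xi=0$ is $e^{\frac L2\tan\pi s}$. So $\mathcal N_s(L+1)\ge e^{\frac L2\tan\pi s}$ for $L\in2\pi\mathbb N$. Since $\mathcal N_s$ is nondecreasing and at least one, (5.3) follows. ∎

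### 5.4 Examples

*Example 5.11.* Take a bouquet, or either of the graphs $G_1,G_2$ of [1], with pairwise incommensurable lengths and generic couplings. Theorems 4.1 and 5.4 give
$$\frac4\pi\le\liminf_{n\to\infty}\frac{d(\phi_1,\phi_n)}{\log n}\le\limsup_{n\to\infty}\frac{d(\phi_1,\phi_n)}{\log n}<\infty .$$
If $\psi$ is a unit vector in $\operatorname{dom}H_0^{s/2}$ for some $s>0$, truncating its expansion gives $d_\varepsilon(\phi_1,\psi)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. All vertex phases are allowed to vary here. The vector potentials need not be simple in the sense of [1], although on a bouquet they always are. △

*Example 5.12.* For comparison, keep the vertex conditions fixed and use the Hamiltonian $H_0+u(t)V$, with $V$ real and Lipschitz on $G$. For a normalized state of finite energy, the usual energy estimate reads
$$\Big|\frac d{dt}\|H_0^{1/2}\psi\|^2\Big|=2|u|\,|\operatorname{Im}\langle\psi',V'\psi\rangle|\le C_V|u|\,\|H_0^{1/2}\psi\| .$$
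Reaching overlap $1/2$ with $\phi_n$ from $\phi_1$ therefore requires $\int|u|\,dt\ge c_Vn-C_V$. The potential $\dot\theta\,x$ produced by a boundary phase escapes this estimate because it jumps at the vertex. △

## 6 Conclusions

The length of the curve of vertex conditions limits the evolution of every circuit, with leading constants that do not depend on the graph. On non-resonant circuits, logarithmic length suffices for arbitrary superpositions of consecutive levels. On the repulsive loop, the transition constant $4/\pi$ and the growth rate $\frac12\tan\pi s$ are attained.

These results concern length only. The controls use fast ramps and long waits, and no bound on their duration is claimed. The upper bounds on length do not cover the loop with $\gamma=0$, which is resonant. The constant $4/\pi$ is proved optimal at each fixed accuracy; for $d$, where the accuracy tends to zero first, we have determined the order but not the constant. The optimal constants on other graphs also remain to be found.
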